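# Two-replica truncation of quantum states

Claude

*Autonomous unpublished manuscript*

## Abstract

A state with $S$ Bell pairs across a cut cannot be approximated by matrix product states (MPSs) of bond dimension much below $2^S$, nor by mixtures of them. Harrow, Lowe and Witteveen found the optimal mixtures for one cut, where randomness improves the error at most quadratically. We show that even this gain can vanish on a long chain. However, randomness can reduce the bond dimension *exponentially* if the two copies of the state in $v^\dagger Mv$ are truncated independently.

Every bipartite state has an unbiased truncation of Schmidt rank $k$ that predicts each bounded observable with error $O(1/k)$, whatever its entanglement. On a chain, the bond dimension needed is controlled by the mutual information across a site, and we find the optimal exponent in this dependence. In two dimensions, reflection-symmetric projected entangled pair states that pass a finite-size test have efficiently samplable truncations to MPSs of polynomial bond dimension. This includes states on an $L\times L$ lattice for which mixtures need bond dimension $e^{\Omega(L)}$. For all constant-depth circuits, and for the critical Ising wavefunction, $e^{O(\sqrt L)}$ suffices.

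## 1 Introduction

How much memory can randomness save when we store a many-body state? The usual way to compress a unit vector $v$ is to keep its $k$ largest Schmidt coefficients across each cut, which gives an MPS of bond dimension $k$. On an $L\times L$ lattice this typically requires $k=e^{\Omega(L)}$, which is the main obstacle to using MPSs in two dimensions.

Harrow, Lowe and Witteveen [HLW25] proposed judging a random truncation by observables that are fixed before the randomness is drawn. They approximate $vv^\dagger$ by a mixture of states of Schmidt rank $k$, and they compute the best such mixture. If the discarded weight is $\varepsilon$, the trace distance can fall from $\sqrt\varepsilon$ to order $\varepsilon$, but no further. They leave open how useful randomized truncation is for tensor networks.

The quadratic limit arises because a mixture has no better fidelity with $v$ than its best component. But a classical computation of $v^\dagger Mv$ need not pass through a density matrix. We can draw two independent random vectors $w,w'$, each with mean $v$, and report $w'^\dagger Mw$. We call $w$ and $w'$ *replicas*. Our main result is that this estimator can have small variance for every bounded $M$ at bond dimensions exponentially below what any mixture requires.

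### 1.1 Simple example

Let $v=d^{-1/2}\sum_i e_i\otimes e_i$. Every mixture $\sigma$ of states of Schmidt rank $k$ has $v^\dagger\sigma v\le k/d$. Now take a standard complex Gaussian vector $g\in\mathbb C^d$ and form the product vector $w=d^{-1/2}g\otimes\bar g$. Then
$$\mathbb E\,w=v,\qquad \mathbb E\,ww^\dagger=vv^\dagger+\mathbb 1/d .$$
The noise $w-v$ has squared norm about $d$, so $w$ is a very poor approximation of $v$. However, the noise is spread over $d^2$ dimensions, and two independent draws of it are nearly orthogonal. For every $\|M\|_\infty\le1$,
$$\mathbb E\,|w'^\dagger Mw-v^\dagger Mv|^2\le \frac2d+\frac{\operatorname{tr}MM^\dagger}{d^2}\le \frac2d+1 .$$
Averaging $k$ product vectors in each replica lowers this to $2/(dk)+1/k^2$. A constant Schmidt rank therefore suffices for any $d$.

### 1.2 Overview of results

A *truncation* of $v$ is a random MPS $w$ with mean $v$. Its *error* is the largest root-mean-square error of $w'^\dagger Mw$ over all $\|M\|_\infty\le 1$.

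**Theorem 1 (Informal).**

1. Every bipartite state has a truncation of Schmidt rank $k$ and error $O(1/k)$. For each state, the optimal error is given by an explicit function of its Schmidt coefficients, up to constant factors in the error and the rank (Theorem 7).
2. Every state on $n$ sites has a truncation of error $\delta$ and bond dimension $O(ne^{I_2/2}+n/\delta^2)$. Here $I_2$ is the largest Rényi-2 mutual information between the two sides of a site. The exponent $1/2$ is optimal (Theorems 8 and 10).
3. Consider a real, reflection-symmetric projected entangled pair state (PEPS) on an $L\times L$ torus, with $L$ even. If its norm passes a test at one finite size, it has an efficiently samplable truncation of bond dimension $\operatorname{poly}(L,1/\delta)$ (Theorems 11 and 13).
4. Every state prepared by a constant-depth circuit on an $L\times L$ grid has a truncation of bond dimension $e^{O(\sqrt L)}\operatorname{poly}(1/\delta)$ (Theorem 14).

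**Quantifying the advantage.** The test in item 3 is passed by an open set of symmetric tensors. It is also passed by the Ising wavefunction throughout its high-temperature phase, where mixtures need bond dimension $e^{\Omega(L)}$ in every ordering of the sites (Section 7). Separately, Proposition 6 shows that mixtures can lose their quadratic advantage on a chain even when each cut has it.

**Algorithms.** Matrix elements between MPSs are easy to compute. Item 3 therefore gives a polynomial-time algorithm that estimates any bounded product observable or matrix product operator (MPO) in these PEPSs to additive error. The algorithm computes its own error bound (Corollary 12).

**Scope.** The replicas are not normalized, and their norms can be exponentially large. They are a classical data structure and do not describe a way to prepare $v$. The guarantee holds for each observable chosen independently of the replicas. Items 1 and 2 take the full state as input, while items 3 and 4 start from the tensor or the circuit.

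### 1.3 Related work

**Tensor network Monte Carlo.** Unbiased truncation of bonds was proposed by Ferris [Fer15] and developed in [HFS+17]. The sampler in Theorem 7 keeps the leading singular values and replaces the rest by noise vectors. It is the sampler of Arai, Ohki, Takeda and Tomii [AOTT23], and it resembles the Hutch++ trace estimator [MMMW21]. Our contribution for one cut is the entanglement-independent guarantee and the matching lower bound.

**Independent replicas.** Two replicas are routinely used to remove bias in projector Monte Carlo [OBB+14]. The closest rigorous work is by Gosset and Smolin [GS19], who estimate arbitrary observables from two independent stabilizer sketches. Lemma 3 generalizes their variance calculation. Their sketches of an $n$-qubit state have size about $2^{n/2}$, which is optimal for general states. Thus some structural hypothesis is needed to reach polynomial size.

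**Sketching with tensor networks.** Random MPSs were introduced for dimension reduction in [RR20]. Their fourth moments, which we use in Section 6, were computed by Camaño, Epperly, Meyer and Tropp [CEMT26]; see also [CDF26]. Heddes et al. [HNGN26] sketch contractions of explicitly stored tensors, with error relative to the product of their Frobenius norms. We sketch the state before the observable is known, and measure error relative to its operator norm.

**Expectation values in two dimensions.** Contracting a general PEPS is #P-hard [SWVC07]. Rigorous algorithms for local observables exist under assumptions on the gap [SBE17] or on the convergence of belief propagation [MSTA26]. Our observables may act on the whole lattice.

For shallow circuits in two dimensions, Bravyi, Gosset and Movassagh [BGM21] estimate product observables in polynomial time; see [CGN+26] for magnitudes in other geometries. Theorem 14 uses a similar division into strips. It is slower for that task, but it gives one representation that works for every observable.

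### 1.4 Proof techniques and intuition

Let $C$ be the covariance of $w$. For one cut, the least possible value of $\operatorname{tr}C$ is the robustness, and it is attained by the unbiased ensemble underlying [HLW25, Section 5]. The error of two replicas instead depends on $\|C\|_2$, which can be exponentially smaller than $\operatorname{tr}C$.

We replace the identity on each bond by a random matrix of low rank. The covariance is then a sum over sets of cut bonds, and each term is controlled by Gram matrices of the resulting segments. If the Schmidt coefficients are split evenly between the two ends of each bond, the squared 2-norm of such a Gram matrix is exactly the exponential of a Rényi-2 mutual information.

For a general PEPS we cannot compute this even splitting. Reflection symmetry provides a substitute, because it balances the two sides of each cut. Random MPSs then replace the Gaussian vectors, which keeps each strip weakly entangled along its length.

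### 1.5 Open questions

**All gapped states.** Does every gapped ground state in two dimensions have a truncation of polynomial bond dimension? We do not know this even for constant-depth circuits.

**The right invariant.** The bound in terms of $I_2$ is optimal in the worst case, but not for every state. For example, a Bell pair passing over a site contributes to $I_2$, although Theorem 7 truncates it cheaply.

### 1.6 Notation

Hilbert spaces are finite-dimensional, matrix norms are Schatten norms, logarithms are natural, and $0<\delta\le1$. A vector on an ordered list of sites has *bond dimension* at most $k$ if its Schmidt rank is at most $k$ across every cut in that order. Complex Gaussians have $\mathbb E|g_a|^2=1$. We write $\Omega=\sum_a e_a\otimes e_a$, with the dimension set by context. Running times count arithmetic operations and Gaussian samples.

## 2 Quantifying the error of two replicas

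**Definition 2.** A *truncation* of a unit vector $v$ with bond dimension $k$ is a random vector $w$ of finite variance that always has bond dimension at most $k$ and satisfies $\mathbb Ew=v$. With $w'$ an independent copy, its *error* $\Delta(w)$ is defined by
$$\Delta(w)^2=\sup_{\|M\|_\infty\le1}\mathbb E\,|w'^\dagger Mw-v^\dagger Mv|^2 .$$

**Lemma 3.** If $C=\mathbb E\,ww^\dagger-vv^\dagger$, then
$$\max\{2\|C\|_\infty,\ \|C\|_2^2\}\le\Delta(w)^2\le2\|C\|_\infty+\|C\|_2^2 .$$
In particular, $\|C\|_2\le\delta^2/3$ implies $\Delta(w)\le\delta$.

*Proof.* Put $S=vv^\dagger+C$. By independence, the estimator is unbiased and has second moment $\operatorname{tr}(MSM^\dagger S)$. Its variance is therefore
$$v^\dagger MCM^\dagger v+v^\dagger M^\dagger CMv+\operatorname{tr}(MCM^\dagger C).$$
The three terms are nonnegative, and they are at most $\|C\|_\infty$, $\|C\|_\infty$ and $\|C\|_2^2$. The choice $M=\mathbb 1$ attains the third bound. A reflection taking $v$ to a top eigenvector of $C$, up to phase, attains the first two. ∎

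Our basic random object is a low-rank replacement for $\Omega$.

**Lemma 4.** Let $\omega=k^{-1}\sum_{s=1}^k g_s\otimes\bar g_s$, where the $g_s$ are independent standard complex Gaussian vectors. Then $\mathbb E\,\omega=\Omega$ and $\mathbb E\,\omega\omega^\dagger=\Omega\Omega^\dagger+\mathbb 1/k$.

*Proof.* Wick's formula gives $\mathbb E\,g_a\bar g_b\bar g_{a'}g_{b'}=\delta_{ab}\delta_{a'b'}+\delta_{aa'}\delta_{bb'}$, which is the case $k=1$. Averaging divides the covariance by $k$. ∎

Both lower bounds for chains use the next observation.

**Lemma 5.** Let $x$ have bond dimension at most $k$. Let $B$ map the first two sites to one new site, with $\|B(y\otimes\cdot)\|_\infty\le\tau$ for every unit vector $y$ on the first site. Then $Bx$ has bond dimension at most $k$, and $\|Bx\|\le\tau\sqrt k\,\|x\|$.

*Proof.* The map $B$ acts on one side of every remaining cut, so it does not increase those Schmidt ranks. Write $x=\sum_{a\le k}y_a\otimes z_a$ with orthonormal $y_a$. Then $\|Bx\|\le\tau\sum_a\|z_a\|\le\tau\sqrt k\,\|x\|$. ∎

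## 3 Limits of mixtures on long chains

One might hope to bound the trace distance to mixtures of MPSs by the sum of the optimal trace distances at the individual cuts. This fails.

**Proposition 6.** Let $k\ge2$, $0<\varepsilon\le1/2$ and $2^{n-1}\ge8/\varepsilon$. There is a state $v$ on $n$ sites, at trace distance $\sqrt\varepsilon$ from a product state, with the following properties.

- Across each cut, $v$ is within trace distance $3\varepsilon$ of a mixture of states of Schmidt rank at most $k$.
- Every mixture of states of bond dimension at most $k$ has trace distance at least $\sqrt\varepsilon/3$ from $v$.

*Proof.* Let $\Phi$ consist of a maximally entangled pair of dimension $2k$ between each two neighboring sites. Enlarge each site by one orthogonal vector $e_0$, put $z=e_0^{\otimes n}$, and set $v=\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,\Phi$.

At each cut, the Schmidt vector $\lambda$ consists of $\sqrt{1-\varepsilon}$ and $2k$ entries $\sqrt{\varepsilon/2k}$. Keep the first entry and a uniformly random $k-1$ of the others, multiplied by $2k/(k-1)$. This writes $\lambda$ as an average of $k$-sparse vectors of squared norm $1-\varepsilon+2k\varepsilon/(k-1)\le1+3\varepsilon$. Hence its $k$-support norm satisfies $\|\lambda\|_{(k,*)}^2\le1+3\varepsilon$. The optimal trace distance is at most the robustness, which equals $\|\lambda\|_{(k,*)}^2-1$ [HLW25, Section 2]. This proves the first property.

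Now let $x$ be a unit vector of bond dimension at most $k$. Project each site orthogonally to $e_0$, and contract with the pairs of $\Phi$ from left to right. Lemma 5 applies $n-1$ times with $\tau=(2k)^{-1/2}$, so $|\Phi^\dagger x|\le2^{-(n-1)/2}\le\sqrt{\varepsilon/8}$. For any mixture $\sigma$ of such vectors,
$$\tfrac12\|vv^\dagger-\sigma\|_1\ge|z^\dagger(vv^\dagger-\sigma)\Phi|\ge\sqrt{\varepsilon/2}-\sqrt{\varepsilon/8}\ge\sqrt\varepsilon/3 .\qquad∎$$

## 4 Truncation across one cut

Write $v=\sum_i\lambda_i\,e_i\otimes e_i$ in its Schmidt bases, with $\lambda_1\ge\lambda_2\ge\cdots$ padded by zeros. Let $\Delta_k(v)$ be the infimum of the error over truncations of Schmidt rank $k$. Define
$$\varepsilon_k=\sum_{i>k}\lambda_i^2,\qquad b_k^2=\frac{\lambda_{k+1}^2}{k}+\frac{\varepsilon_k^2}{k^2}.$$

**Theorem 7.** For every bipartite unit vector $v$ and every $k\ge1$,
$$\Delta_{2k}(v)\le\sqrt2\,\min\{b_k,\,1/k\},\qquad \Delta_k(v)\ge b_{2k}/\sqrt2 .$$

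*Proof.* Let $\Lambda_r$ be the diagonal matrix with entries $\lambda_i$ for $i>r$ and zero otherwise. With $\omega$ as in Lemma 4, set
$$w=\sum_{i\le k}\lambda_i\,e_i\otimes e_i+(\Lambda_k^{1/2}\otimes\Lambda_k^{1/2})\,\omega .$$
This has Schmidt rank at most $2k$, mean $v$, and covariance $\Lambda_k\otimes\Lambda_k/k$. Lemma 3 gives $\Delta(w)^2\le2\lambda_{k+1}^2/k+\varepsilon_k^2/k^2\le2b_k^2$. The middle expression is also at most $2/k^2$, because $k\lambda_{k+1}^2\le1-\varepsilon_k$.

For the lower bound, let $w$ be any truncation of rank $k$, with covariance $C$ and error $\Delta$. Put $\lambda=\lambda_{2k+1}$ and $\varepsilon=\varepsilon_{2k}$. We may assume $\lambda>0$.

Let $P$ project onto the span of $e_i\otimes e_j$ for $i,j\le2k$. The vector $Pw$ has Schmidt rank at most $k$, so the Eckart–Young theorem gives $\|Pw-Pv\|^2\ge k\lambda^2$. Thus $4k^2\|C\|_\infty\ge\operatorname{tr}PC\ge k\lambda^2$, and Lemma 3 yields
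$$\Delta\ge\lambda/\sqrt{2k}\ge\lambda^2. \tag{1}$$

Next regard $w$ as a matrix $X$, and put $Y=\Lambda_{2k}^{1/2}X\Lambda_{2k}^{1/2}$ and $Q=\Lambda_{2k}\otimes\Lambda_{2k}$. Then $\mathbb E\operatorname{tr}Y=\varepsilon$, $\|Y\|_2^2=w^\dagger Qw$ and $\|Q\|_2=\varepsilon$. Since $Y$ has rank at most $k$,
$$\varepsilon^2\le\mathbb E|\operatorname{tr}Y|^2\le k\,\mathbb E\|Y\|_2^2=k\,(v^\dagger Qv+\operatorname{tr}QC)\le k\varepsilon\,(\lambda^2+\|C\|_2).$$
By (1) and Lemma 3, $\varepsilon/(2k)\le\Delta$. Together with (1), this gives $b_{2k}^2\le2\Delta^2$. ∎

## 5 Truncation along a chain

We use the sandwiched Rényi divergence $D_2(\rho\|\sigma)=\log\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\|_2^2$, with inverses taken on the support. It is nonnegative and does not increase under partial traces [Bei13]. For a unit vector $v$ on $n$ sites with reduced states $\rho_X$, define
$$I_2(v)=\max_{1<j<n}D_2\big(\rho_{<j,\,>j}\,\big\|\,\rho_{<j}\otimes\rho_{>j}\big),$$
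with $I_2=0$ if $n=2$. Site $j$ is traced out here. In particular, entangled pairs between neighbors contribute nothing to $I_2$.

### 5.1 Bond dimension from mutual information

**Theorem 8.** For every integer $k\ge\max\{ne^{I_2(v)/2},\,6n/\delta^2\}$, the state $v$ has a truncation of bond dimension $k$ and error at most $\delta$.

*Proof.* Put $\kappa=e^{I_2(v)/2}$. Write the Schmidt decomposition after site $j$ as $v=\sum_a\lambda^j_a\,x^j_a\otimes y^j_a$, with all $\lambda^j_a>0$. The cuts $0$ and $n$ have a single coefficient, equal to one. For $i<j$, define a map into the sites $i+1,\dots,j$ by
$$V_{ij}(e_a\otimes e_b)=(\lambda_a^i\lambda_b^j)^{-1/2}\,\big(x_a^{i\dagger}\otimes\mathbb 1\otimes y_b^{j\dagger}\big)v .$$
Substituting the Schmidt decomposition at cut $j$ shows that, for $i<j<l$,
$$\sum_bV_{ij}(e_a\otimes e_b)\otimes V_{jl}(e_b\otimes e_c)=V_{il}(e_a\otimes e_c). \tag{2}$$
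Hence $v=(\bigotimes_jV_{j-1,j})(\Omega_1\otimes\cdots\otimes\Omega_{n-1})$.

Let $\sigma=\rho_{\le i}\otimes\rho_{>j}$. In the Schmidt bases, $V_{ij}^\dagger V_{ij}$ is the transpose of $\sigma^{-1/4}\rho_{\le i,\,>j}\,\sigma^{-1/4}$. Therefore
$$\|V_{ij}V_{ij}^\dagger\|_2^2=\exp D_2(\rho_{\le i,\,>j}\|\rho_{\le i}\otimes\rho_{>j}). \tag{3}$$
This equals $1$ if $i=0$ or $j=n$. Otherwise it is at most $\kappa^2$: start from the divergence across site $i+1$ and trace out the sites $i+2,\dots,j$.

Define $w$ by replacing each $\Omega_j$ with an independent $\omega_j$ from Lemma 4. Then $w$ has mean $v$ and bond dimension at most $k$. Expand its second moment according to the set $J$ of cuts at which the term $\mathbb 1/k$ is chosen. By (2),
$$\mathbb E\,ww^\dagger=\sum_{J\subseteq[n-1]}k^{-|J|}\bigotimes_{(i,j)}V_{ij}V_{ij}^\dagger ,$$
where $(i,j)$ ranges over consecutive elements of $J\cup\{0,n\}$. The empty set contributes $vv^\dagger$. Any other $J$ has $|J|-1$ segments that touch neither end. By (3),
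$$\|C\|_2\le\sum_{J\ne\emptyset}k^{-|J|}\kappa^{|J|-1}=\frac{(1+\kappa/k)^{n-1}-1}{\kappa}\le\frac{2n}{k}\le\frac{\delta^2}3 .$$
Here we used $e^x-1\le2x$ on $[0,1]$. Lemma 3 completes the proof. ∎

When correlations are weak, the ordinary mutual information suffices, at the cost of a small bias.

**Corollary 9.** Suppose the von Neumann mutual information between the two sides of each interior site is at most $\eta$. Then there is a random vector $w$ of bond dimension $\lceil6n/\delta^2\rceil$ such that, for every $\|M\|_\infty\le1$, the estimate $w'^\dagger Mw$ of $v^\dagger Mv$ has root-mean-square error at most $\delta+2\sqrt{n\eta}$.

*Proof.* The squared fidelity of $\rho_{<j,>j}$ with $\rho_{<j}\otimes\rho_{>j}$ is at least $e^{-\eta}\ge1-\eta$. By Uhlmann's theorem, there is an isometry $Y_j$ from site $j$ into two registers $A_jB_j$ such that $Y_jv$ has largest squared Schmidt coefficient at least $1-\eta$ across the cut between $A_j$ and $B_j$.

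Let $Y=\bigotimes_jY_j$, and call the end sites $B_1$ and $A_n$. Successive rank-one truncations at these cuts give a vector $u$ that is a product over the pairs $B_jA_{j+1}$. It satisfies $\|u\|\le1$, and $\|u-Yv\|^2\le n\eta$ because the squared error is at most the sum of the discarded weights [Ose11].

The normalization of $u$ has $I_2=0$ for the sites $A_jB_j$. Apply Theorem 8 to it, multiply by $\|u\|$, and apply $Y^\dagger$. The resulting estimator has variance at most $\delta^2$. Its mean $u^\dagger YMY^\dagger u$ is within $2\sqrt{n\eta}$ of $v^\dagger Mv$. ∎

The sites here may be entire slabs of a lattice in any dimension. Decay of mutual information thus lets us reduce the bonds between slabs to linear size, without assuming an area law. Section 6 also compresses the slabs themselves.

### 5.2 Optimality of the exponent

**Theorem 10.** There is a constant $c>0$ with the following property. For every integer $q\ge2$ and every $n\ge\log_2q+3$, some state on $n$ sites has $I_2=\log q+O(1)$, and all its truncations of error at most $1$ have bond dimension at least $c\sqrt q$.

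*Proof.* Aubrun [Aub09] proved that, for an absolute constant $c_0$, there are $p\le c_0q$ unitaries $U_i$ on $\mathbb C^q$ such that $\mathcal N(\rho)=p^{-1}\sum_iU_i\rho U_i^\dagger$ satisfies $\|\mathcal N(\rho)\|_\infty\le2/q$ for every state $\rho$. The adjoint channel obeys the same bound. With $m=n-2$, let
$$v=(qp^m)^{-1/2}\sum_{a,b,i_1,\dots,i_m}(U_{i_1}\cdots U_{i_m})_{ab}\;e_a\otimes e_{i_1}\otimes\cdots\otimes e_{i_m}\otimes e_b .$$

Every cut has $q$ equal Schmidt coefficients. The joint state of the two sides of an interior site is isometric to the Choi state $\gamma$ of $\mathcal N$, so $e^{I_2}=q^2\operatorname{tr}\gamma^2$. This is at least $q/c_0$, since $\gamma$ has rank at most $p$. For a Haar-random unit vector $y$,
$$\frac2q\ge\mathbb E\operatorname{tr}\mathcal N(yy^\dagger)^2=\frac{q+q^2\operatorname{tr}\gamma^2}{q(q+1)},$$
so also $e^{I_2}\le q+2$.

Define $B(y\otimes e_i)=p^{-1/2}U_i^\dagger y$. For a unit vector $y$ we have $\|B(y\otimes\cdot)\|_\infty^2=\|\mathcal N^\dagger(yy^\dagger)\|_\infty\le2/q$. The overlap $v^\dagger x$ is obtained by applying $B$ to $x$ a total of $m$ times, and then contracting with $\Omega/\sqrt q$. By Lemma 5, every $x$ of bond dimension at most $k$ satisfies $|v^\dagger x|^2\le(2k/q)^m\|x\|^2$.

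Let $w$ be a truncation of bond dimension $k$ and error at most $1$. The space has dimension $q^2p^m$, so Lemma 3 gives $\operatorname{tr}C\le qp^{m/2}\|C\|_2\le qp^{m/2}$. Thus
$$1=|\mathbb E\,v^\dagger w|^2\le(2k/q)^m(1+\operatorname{tr}C)\le2q\,(2k\sqrt p/q)^m .$$
Since $2^m\ge2q$, we obtain $k\ge q/(4\sqrt p)\ge\sqrt q/(4\sqrt{c_0})$. ∎

## 6 Application to two-dimensional states

Throughout this section we divide the lattice into vertical strips. The sites are ordered strip by strip, and row by row within each strip.

### 6.1 Projected entangled pair states

Let $A$ be a tensor with a physical leg of dimension $d$ and four virtual legs of dimension $D$. It defines an unnormalized vector $v$ on a torus with $N$ columns of height $L$. Let $V_x$ map the open virtual legs of $x$ consecutive columns to their physical legs. The *column transfer operator* $T=T_L$ has entries
$$T_{(a,a'),(b,b')}=\langle V_1(e_{a'}\otimes e_{b'}),\,V_1(e_a\otimes e_b)\rangle .$$
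The entries of $T^x$ are given by the same formula with $V_x$. Hence
$$\|V_x^\dagger V_x\|_2=\|T^x\|_2,\qquad\|v\|^2=\operatorname{tr}T^N. \tag{4}$$

Call $A$ *symmetric* if it is real and each of the two reflections, left–right and up–down, acts on it as an orthogonal map on the physical leg. Then the column and row transfer operators are real symmetric. Define
$$\kappa_\ell=\|T^\ell\|_2\,/\,\|T\|_\infty^\ell\ \ge1 .$$
Informally, $\kappa_\ell^2$ counts the modes that survive across $\ell$ columns.

**Theorem 11.** Suppose $T$ is Hermitian and nonzero, $N$ is even, and $1\le\ell\le N/2$. Let $k\ge30N\kappa_\ell^2/\delta^2$ be an integer. There is a random MPS $w$ of bond dimension at most
$$\chi=k^3L^2D^{4\ell}$$
such that $w/\|v\|$ is a truncation of $v/\|v\|$ with error at most $\delta$. It can be sampled in time $\operatorname{poly}(\chi,d,N)$.

*Proof.* Rescale $A$ for the analysis so that $\|T\|_\infty=1$, and write $\kappa=\kappa_\ell$. By (4), $\|v\|\ge1$, and $\|V_x^\dagger V_x\|_2\le\kappa$ for every $x\ge\ell$. Divide the torus into $m=\lfloor N/\ell\rfloor\ge2$ strips with widths in $[\ell,2\ell-1]$. Each of the $m$ cuts between strips carries $L$ bonds.

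*The sampler.* Let $g\in(\mathbb C^D)^{\otimes L}$ be the open-boundary random MPS
$$g_{a_1\cdots a_L}=L^{-(L-1)/2}\,G^1_{a_1}\cdots G^L_{a_L},$$
with internal dimension $L$ and independent standard complex Gaussian entries. Then $\mathbb E\,g\otimes\bar g=\Omega$. At each cut, replace $\Omega$ by an average of $k$ independent copies of $g\otimes\bar g$. Use independent randomness at different cuts, and call the result $w$. Then $\mathbb Ew=v$.

*Bond dimension.* Absorb each tensor of each $g$ and $\bar g$ into the adjacent site. Consider a cut of the site ordering within a strip or at its end. It crosses at most $4\ell$ PEPS bonds, including those that wrap around vertically. It also crosses at most two bonds of dimension $L$.

Finally, it crosses at most three summation indices of range $k$. Two belong to the sides of the strip, and one belongs to the cut that closes the torus. Carrying all these indices gives an explicit MPS of bond dimension at most $\chi$.

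*Second moment.* For $S\subseteq[L]$, let $\Theta_S$ be the tensor product of $\mathbb 1$ on the bonds in $S$ and $\Omega\Omega^\dagger$ on the other bonds. Let $\partial S$ be the set of $y<L$ for which exactly one of $y,y+1$ lies in $S$. Then
$$\mathbb E\,(g\otimes\bar g)(g\otimes\bar g)^\dagger=\sum_{S\subseteq[L]}L^{-|\partial S|}\,\Theta_S . \tag{5}$$
This is the fourth-moment formula for random MPSs [CEMT26]. To verify it, apply Wick's formula to each $G^y$, and let $S$ record which of the two pairings is used. An internal bond contributes $L^2$ when its two ends use the same pairing, and $L$ otherwise. The normalization contributes $L^{-2}$ per internal bond.

The coefficients in (5) sum to $2(1+1/L)^{L-1}<6$, and the empty set has coefficient $1$. After averaging $k$ copies, the second moment at a cut is therefore $\Theta_\emptyset$ plus a nonnegative combination of the other $\Theta_S$, with total weight at most $5/k$.

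*Bounding one term.* Expand $\mathbb E\,ww^\dagger$ over the choices $S_1,\dots,S_m$ at the cuts. Put $J=\{j:S_j\ne\emptyset\}$. The term with $J=\emptyset$ is $vv^\dagger$.

Otherwise, choose $J'\supseteq J$ with $|J'|=\max\{2,|J|\}$, and merge the strips across all cuts outside $J'$. This leaves $|J'|$ segments, whose Gram matrices $K_i$ satisfy $\|K_i\|_2\le\kappa$. Apart from its coefficient, the term is $V\Theta V^\dagger$, where $V$ is the tensor product of the segment maps and $\Theta=\bigotimes_{j\in J'}\Theta_{S_j}$. With $K=\bigotimes_iK_i$,
$$\|V\Theta V^\dagger\|_2^2=\operatorname{tr}(K\Theta K\Theta).$$

The right side is a closed tensor network containing two copies of each $K_i$. A factor $\mathbb 1$ in $\Theta$ joins the two copies of one segment. A factor $\Omega\Omega^\dagger$ joins neighboring segments, which are distinct because $|J'|\ge2$. So no edge joins a tensor to itself.

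The value of such a network is at most the product of the Frobenius norms of its tensors. Indeed, contracting two tensors along all their shared edges creates no self-loop, and the Frobenius norm is submultiplicative. We conclude that $\|V\Theta V^\dagger\|_2\le\kappa^{|J'|}\le\kappa^{|J|+1}$.

*Summing the terms.* The covariance of $w$ satisfies
$$\|C\|_2\le\kappa\big[(1+5\kappa/k)^m-1\big]\le10m\kappa^2/k\le\delta^2/3 .$$
Dividing by $\|v\|^2\ge1$ preserves this bound, so Lemma 3 applies. ∎

**Corollary 12.** Under the hypotheses of Theorem 11, let $M$ be an MPO of bond dimension $\mu$ in the same ordering, with $\|M\|_\infty\le1$. With probability at least $3/4$, one can compute $v^\dagger Mv/\|v\|^2$ to additive error $\delta$ and $\|v\|^2$ to relative error $\delta$ in time
$$\operatorname{poly}(N,L,d,\mu,D^\ell,\kappa_\ell,1/\delta).$$
No prior bound on $\kappa_\ell$ is needed.

*Proof.* From the eigenvalues of $T$,
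$$\kappa_\ell^2\le(\operatorname{tr}T^{2\ell})^2/\operatorname{tr}T^{4\ell}\le\kappa_\ell^4 . \tag{6}$$
The two traces are squared norms on tori of widths $2\ell$ and $4\ell$. They can be computed row by row with matrices of dimension at most $D^{8\ell}$. Use (6) to choose $k$ for error $\delta/12$. Sample $w,w'$, and contract $w'^\dagger Mw$ and $w'^\dagger w$.

By Chebyshev's inequality, both numbers are within $\delta\|v\|^2/4$ of their means with probability at least $7/9$. In that event, their ratio has error at most $(\delta/2)/(1-\delta/4)\le\delta$. ∎

### 6.2 A finite-size criterion

Fix a symmetric tensor $A$ whose PEPS is nonzero on even tori. For even $a,b$, let $Z(a,b)$ be the squared norm on the torus of width $a$ and height $b$. Define
$$u(a)=\log\frac{\max\{Z(a,2a),\,Z(2a,a)\}^2}{Z(2a,2a)} .$$
The bulk contribution to $\log Z$ cancels, so $u$ measures only finite-size corrections.

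**Theorem 13.** Consider the normalized PEPS of $A$ on the $L\times L$ torus, with $L$ even.

1. If $u(a_0)\le1/100$ for one even $a_0$, it has a truncation of error $\delta$ and bond dimension $\operatorname{poly}(L,1/\delta)$.
2. If $u$ is bounded, it has a truncation of error $\delta$ and bond dimension $e^{O(\sqrt L)}\operatorname{poly}(1/\delta)$.

The running time in Corollary 12 obeys the same bounds, up to a factor $\operatorname{poly}(\mu)$. The constants depend on $A$.

The proof exchanges the two cycles of the torus, as in Cardy's modular argument [Car86]. It then doubles the scale repeatedly, in the style of finite-size criteria for mixing and for spectral gaps. We claim no novelty for this style of argument.

*Proof.* For a nonzero Hermitian $X$ and even $a$, put $H_a(X)=\log[(\operatorname{tr}X^a)^2/\operatorname{tr}X^{2a}]$. This is the Rényi-2 entropy of the normalized spectrum $p$ of $X^a$. We use three facts:
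$$p_{\max}\ge e^{-H_a},\qquad H_{2a}\le H_a,\qquad H_{2a}\le2(e^{H_a}-1)^2. \tag{7}$$
The first is $p_{\max}\ge\sum p_i^2$. The second is Jensen's inequality $\sum p_i^4\ge(\sum p_i^2)^3$. For the third, let $s=1/p_{\max}-1\le e^{H_a}-1$. The distribution proportional to $p_i^2$ has largest entry at least $1/(1+s^2)$, so $H_{2a}\le2\log(1+s^2)\le2s^2$.

Let $T'_a$ be the row transfer operator of width $a$. Then $Z(a,b)=\operatorname{tr}T_b^a=\operatorname{tr}T_a'^b$ and $u(a)=\max\{H_a(T_{2a}),H_a(T'_{2a})\}$. For even $b\ge2a$, monotonicity of Schatten norms gives
$$Z(a,b)\le Z(a,2a)^{b/2a}.$$
The first two facts in (7) give
$$Z(2a,b)\ge\|T'_{2a}\|_\infty^{b}\ge\big(e^{-u(a)}Z(2a,2a)\big)^{b/2a}.$$
Combining these,
$$H_a(T_b)=\log\frac{Z(a,b)^2}{Z(2a,b)}\le\frac{b}{2a}\big(H_a(T_{2a})+u(a)\big)\le\frac ba\,u(a). \tag{8}$$
The same bound holds for $T'_b$. By (6) and (8), whenever $L\ge2a$,
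$$\kappa_{a/2}^2\le e^{Lu(a)/a}. \tag{9}$$
For item 2, take $a=2\lceil\sqrt L\rceil$ and apply Theorem 11 with $\ell=a/2$. Small values of $L$ affect only the constants.

For item 1, use (8) with $b=4a$ and then the third fact in (7). If $u(a)\le1/100$, this gives
$$u(2a)\le2(e^{4u(a)}-1)^2\le34\,u(a)^2 .$$
By induction, $34\,u(2^ja_0)\le(0.34)^{2^j}\le e^{-2^j}$. Choose $a=2^ja_0$ with $\log L\le2^j<2\log L$. Then $u(a)\le1/L$, and (9) gives $\kappa_{a/2}^2\le e$. Theorem 11 applies with $\ell=a/2<a_0\log L$, for which $D^{4\ell}$ is polynomial in $L$. ∎

### 6.3 Shallow circuits

The next result needs neither symmetry nor translation invariance.

**Theorem 14.** Let $v$ be prepared from a product state by a depth-$t$ circuit of nearest-neighbor gates on an $L\times L$ grid of $d$-dimensional sites. Then $v$ has a truncation of error $\delta$ and bond dimension at most
$$\chi=d^{O(t^{3/2}\sqrt L)}\operatorname{poly}(L,1/\delta),$$
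which can be sampled in time $\operatorname{poly}(\chi)$.

*Proof.* We may assume $t\le L/4$, since otherwise $v$ itself meets the bound. Use strips with widths in $[2t,4t)$. For each cut between strips, first apply the gates that cross it and all gates in their past light cones. These act within a *ladder* consisting of the $t$ columns on each side of the cut. Different ladders are disjoint, and every remaining gate lies inside a strip. Hence
$$v=\Big(\bigotimes_jV_j\Big)\Big(\bigotimes_j\Phi_j\Big),$$
where $\Phi_j$ is a unit vector on ladder $j$, and $V_j$ is an isometry given by a depth-$t$ circuit inside strip $j$.

Fix one ladder state $\Phi$, and divide the ladder into $m=\lceil L/h\rceil$ pieces of height at most $h$. At most $2t^2m$ gates join different pieces. Expand each of them in the $d^4$ products of generalized Pauli operators. The coefficients have 2-norm $1$, and hence 1-norm at most $d^2$. This gives
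$$\Phi=\sum_sc_s\bigotimes_{i=1}^m\Phi_{s,i},\qquad\Gamma:=\sum_s|c_s|\le d^{4t^2m},$$
where each $\Phi_{s,i}$ is a unit vector on one piece.

Draw $s$ with probability $|c_s|/\Gamma$. Independently replace each $\Phi_{s,i}$ by $\Lambda^{1/2}g\otimes\Lambda^{1/2}\bar g$, written in its Schmidt bases across the vertical cut. Here $\Lambda$ contains its Schmidt coefficients and $g$ is a standard Gaussian vector. By Lemma 4, the replacement has mean $\Phi_{s,i}$ and second moment $\Phi_{s,i}\Phi_{s,i}^\dagger+\Lambda\otimes\Lambda$, whose 2-norm is at most $2$.

Multiply the product of the replacements by $\Gamma c_s/|c_s|$. The result has mean $\Phi$, and its second moment has 2-norm at most $2^m\Gamma^2$. An average of $k$ independent copies therefore has covariance of 2-norm at most $2^m\Gamma^2/k$.

Do this independently on each ladder, with $k=\lceil6L\,2^md^{8t^2m}/\delta^2\rceil$, and apply $\bigotimes_jV_j$. The output $w$ has mean $v$. There are fewer than $L$ ladders, and isometries preserve the 2-norm, so
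$$\|C\|_2\le\big(1+\delta^2/(6L)\big)^L-1\le\delta^2/3 .$$
By Lemma 3, the error is at most $\delta$.

A cut of the site ordering crosses at most two summation indices of range $k$. For fixed values of these indices, it splits at most one piece in each of two half-ladders, and each such piece has at most $th$ sites. It also crosses at most $5t^2$ gates of one $V_j$. The bond dimension is thus at most $k^2d^{2th+10t^2}$. Taking $h=\lceil\sqrt{tL}\rceil$ gives the stated bound. The sampler draws $s$ gate by gate and decomposes vectors of dimension at most $d^{2th}$, which gives the running time. ∎

## 7 Examples

**Power laws.** Let $\lambda_i\propto i^{-\gamma}$ with $\gamma>1/2$, in dimension much larger than $k$. Deterministic truncation has trace distance $\Theta(k^{1/2-\gamma})$, and every mixture has trace distance at least $\varepsilon_k=\Theta(k^{1-2\gamma})$. By Theorem 7, $\Delta_k=\Theta(k^{-1/2-\gamma})$. A single pair of replicas is thus a factor $k$ more accurate than deterministic truncation. It has no bias, so repetition reduces the error further.

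**An open set of tensors.** The PEPS with a maximally entangled pair on every edge is symmetric and has $Z(a,b)=D^{2ab}$, so $u=0$. Since $u(2)$ is continuous in the tensor, Theorem 13(1) holds for all symmetric tensors in a neighborhood of this one. More generally, it holds whenever there is an $f$ such that $\log Z(a,b)-fab\to0$ at bounded aspect ratio.

**Topological order.** The tensor $(\mathbb 1+\sigma_z^{\otimes4})/2$, read as a map from virtual to physical legs, represents the toric code [SCP10]. Its transfer operator is a multiple of a rank-two projector, so $\kappa_1^2=2$. Theorem 11 gives polynomial bond dimension with strips of width one.

**The Ising wavefunction.** For $\beta>0$, consider the state [VWPC06]
$$v\ \propto\sum_{x\in\{\pm1\}^{L\times L}}\exp\Big(\frac\beta2\sum_{i\sim j}x_ix_j\Big)\,e_x .$$
The matrix $(e^{\beta xy/2})_{x,y=\pm1}$ is positive definite. Placing its square root on each half of each edge gives a symmetric tensor with $D=2$, and $Z(a,b)$ is the classical Ising partition function.

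Let $f$ be the limit of $\log Z$ per site. By the exact solution [Kau49, FF69], at fixed aspect ratio $\log Z(a,b)-fab$ tends to zero for $\beta<\beta_c$ and stays bounded at $\beta=\beta_c$. At constant error, Theorem 13 gives bond dimension $\operatorname{poly}(L)$ for every $\beta<\beta_c$, and $e^{O(\sqrt L)}$ at the critical point.

Mixtures need bond dimension $e^{\Omega(L)}$ for every $\beta>0$ and every ordering of the sites. The middle cut of any ordering crosses at least $L$ edges. Choose $\Omega(L)$ of them such that no two share a vertex or are joined by an edge. Conditioned on the values $z$ of all other spins, the state is a product of two-spin states on the chosen edges. These come from a finite list of entangled states. Hence the conditional state has largest Schmidt coefficient at most $\theta=e^{-\Omega(L)}$, uniformly in $z$.

Split $z=(z_1,z_2)$ across the cut, and let $p(z)$ be its probability. For a unit product vector $x\otimes y$, with components $x_{z_1}$ and $y_{z_2}$, the Cauchy–Schwarz inequality gives
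$$|v^\dagger(x\otimes y)|\le\theta\sum_z\sqrt{p(z)}\,\|x_{z_1}\|\,\|y_{z_2}\|\le\theta .$$
Every mixture $\sigma$ of states of bond dimension $\chi$ therefore has $v^\dagger\sigma v\le\chi\theta^2$. Trace distance at most $1/2$ requires $\chi=e^{\Omega(L)}$.
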